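# What Model Selection Can and Cannot Do for Gaussian Multi-class SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The losses of the Weston–Watkins (WW) and Crammer–Singer (CS) machines can be minimized by tying categories of unequal probabilities. We study whether tuning the soft margin parameter $C$ and the Gaussian bandwidth $\sigma$ can break these ties correctly. For $m$ examples from a compactly supported density on $\mathbb R^d$, we prove that the training error approximates the risk uniformly on the range $\ln(2+C)=o\big(m^{1/d}\ln(1+\sigma^2m^{1/d})\big)$. No margin is assumed, and this order cannot be improved. Selection by training error is thus asymptotically optimal on this range. If, moreover, $\sigma$ is bounded and $Cm\sigma^d\to\infty$, the CS machine predicts a category of posterior $p\in(0,1)$ with weak limiting probability at most $p/(1-p)$. On a one-dimensional problem with three categories, no choice of $C\in(0,\infty]$ and $\sigma>0$ makes the CS machine without offsets consistent. The WW machine is consistent for suitable hyperparameters when it has no offsets. With offsets, on a problem on the circle with the periodized Gaussian kernel, it fails for every choice of $\sigma\le1$ and $C=O(e^{m\sigma})$.

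**Keywords:** Multi-class SVMs, hyperparameters, Gaussian kernel, Bayes consistency.

## 1 Introduction

The performance of a multi-class support vector machine (M-SVM) depends on its hyperparameters. In [Guermeur *et al.*, 2005], the parameter $C$ of the machine of [Weston and Watkins, 1998] is tuned on the training set by minimizing a margin bound, and the outcome is compared with Bayes' classifier. Two questions underlie this approach. Can the training set identify the best hyperparameters? Are the best hyperparameters good enough?

The second question is often considered settled, because the losses of this machine and of that of [Crammer and Singer, 2001] are not Fisher consistent [Lee *et al.*, 2004, Zhang, 2004, Tewari and Bartlett, 2007]. A proof of universal consistency for the latter was withdrawn [Glasmachers, 2010]; see also [Doğan *et al.*, 2016]. However, these losses fail only through ties. When the descriptions have a density, a trained Gaussian machine ties the observed categories only on a null set. Its risk is decided by the signs of score differences which can be exponentially small, and Fisher inconsistency says nothing about these signs. Nor can overfitting be dismissed, since it may change the loss which is effectively minimized [Shamir, 2022].

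The same small differences obstruct the first question. Margin bounds [Lei *et al.*, 2015, Hanneke and Kontorovich, 2026] need a lower bound on the margins, even when combined with the small covering numbers of Gaussian classes [Kühn, 2011, Belkin, 2018]. The closest negative results in fixed dimension concern least squares estimators which overfit [Rakhlin and Zhai, 2019, Beaglehole *et al.*, 2023, Haas *et al.*, 2023]. There, regularization restores consistency.

Our main observation is that accidental clusters of examples with a common label keep the score differences from being too small. By analyticity, their signs then essentially agree with those of piecewise polynomials having $o(m)$ coefficients.

Section 2 introduces the machines, and Section 3 develops this observation. Section 4 answers the first question for the Gaussian kernel, below the interpolation threshold. Section 5 deduces a bound on the accuracy of the CS machine. Section 6 gives two toy problems on which even an oracle fails: over all hyperparameters for the CS machine without offsets, and over a restricted range for the WW machine with offsets and a periodized kernel.

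## 2 The machines and their hyperparameters

Let $(x_i,y_i)_{i\le m}$ be drawn independently from a measure $\mu$ on $\mathbb R^d\times\{1,\dots,Q\}$, $Q\ge2$, and let $\mu_m$ be the empirical measure. The marginal $\mu_X$ has a density $f$ vanishing outside $[0,1]^d$. The posterior probabilities are $p_k(x)$.

**Definition 1 (Risks).** For $h:\mathbb R^d\to\mathbb R^Q$, let $A_k(h)=\{x:h_k(x)>\max_{l\ne k}h_l(x)\}$. The risk is $R(h)=\mu\{x\notin A_y(h)\}$ and the training error is $R_m(h)=\mu_m\{x\notin A_y(h)\}$. The Bayes risk is $R^*$.

**Problem 1 (Primal).** Over the functions $h=w+b$, with each $w_k$ in the reproducing kernel Hilbert space of $\kappa_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2}$, minimize
$$\frac12\sum_k\|w_k\|^2+C\sum_i\xi(y_i,h(x_i)).$$
Here $\xi(y,v)$ is the sum (WW) or the maximum (CS) of the numbers $(1-v_y+v_k)_+$, $k\ne y$. The vector $b$ is either free (*with offsets*) or zero (*without offsets*). The value $C=\infty$ denotes the hard margin machine.

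Every solution has the form $h=b+\sum_ic_i\kappa_\sigma(\cdot,x_i)$, where $-c_i\in C\,\partial\xi(y_i,h(x_i))$. Thus $c_{ik}\le0$ for $k\ne y_i$, and $\sum_kc_{ik}=0$; these two facts also hold for $C=\infty$. With offsets, $\sum_ic_i=0$. Two further properties follow at once.

**(P1)** For $k\ne l$, the coefficients $\gamma_i=c_{ik}-c_{il}$ of $G=h_k-h_l$ satisfy $|\gamma_i|\le QC$. If $y_i=k$, then $\gamma_i\ge0$, and $\gamma_i\ge C$ unless $G(x_i)\ge1$.

**(P2)** For the CS machine, $|c_{ik}|\le C$ and $c_{ik}/C\le\mathbb 1_{\{y_i=k\}}-\mathbb 1_{\{y_i\ne k,\ x_i\in A_k(h)\}}$.

**Definition 2 (Interpolation ratio).** Set
$$N=m^{1/d},\qquad K=N\sigma,\qquad \Lambda=N\ln(1+K^2/N),\qquad \rho(C,\sigma)=\frac{\ln(2+C)}{\Lambda}.$$

Note that $(\ln2)\min(K^2,N)\le\Lambda\le K^2$.

Suprema and infima over hyperparameters include all solutions, and expectations are outer expectations where needed. The letter $c$ denotes positive constants depending only on $d$ and $Q$, which may change from line to line. Unless otherwise stated, **the proofs use descriptions multiplied by $N$**. The kernel is then $\kappa(x-x')$, with $\kappa(x)=e^{-|x|^2/2K^2}$.

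We use two expressions of the norm, the second from [Steinwart *et al.*, 2006]:
$$\|\varphi\|^2=cK^{-d}\int|\hat\varphi(\omega)|^2e^{K^2|\omega|^2/2}d\omega,\qquad \Big\|\kappa\sum_\alpha a_\alpha x^\alpha\Big\|^2=\sum_\alpha a_\alpha^2\,\alpha!\,K^{2|\alpha|}.\tag{1}$$

## 3 Bound on the local capacity of Gaussian M-SVMs

We start from the Remez inequality of [Brudnyi and Ganzburg, 1973]. If $B\subset\mathbb R^d$ is a ball, $E\subset B$ has positive volume, and $\Pi$ is a polynomial of degree at most $j$, then
$$\sup_B|\Pi|\le(4d|B|/|E|)^j\sup_E|\Pi|.\tag{2}$$

Consider $G=\beta+\sum_i\gamma_i\kappa(\cdot-x_i)$ with $|\gamma_i|\le QC$. Equivalently,
$$G=\kappa*F,\qquad F=\sum_i\gamma_i\delta_{x_i}+\beta(2\pi K^2)^{-d/2}dx.$$
Let $S\ge\max(1,\sum_ie^{-|x_i|^2/4K^2})$ be finite, and let $U=|\beta|+QCS$.

**Lemma 1.** *There is $c_1\in(0,1/4]$, depending only on $d$, with the following property. Let $\eta\in(0,1)$, let $n\ge1$ be an integer, let $0<s\le L$, and put $B=\{|x|\le s\}$. Suppose that $\tau:=s^2/(nK^2)\le c_1\eta^{10}$ and that one of the following holds.*

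*(a) $5QS\le\tau^{-n}$, and $|\int q\kappa\,dF|\ge C$ for some polynomial $q$ of degree at most $n$ whose coefficients in the variable $x/L$ have absolute sum at most $6^n$.*

*(b) $5QCS\le\tau^{-n}$, and $|G|\ge1$ at some point of $B$.*

*Put $\theta=U\tau^{4n}$. Then there is a polynomial $\Pi$ of degree less than $10n$ such that*
$$|G/\kappa-\Pi|\le\theta/2\ \text{ on }B,\qquad |\{x\in B:|\Pi(x)|\le\theta\}|\le\eta|B|.$$
*Moreover, $\kappa\theta/2\ge C\tau^{5n}$ on $B$.*

*Proof.* We have
$$G(x)/\kappa(x)=\beta e^{|x|^2/2K^2}+\sum_i\gamma_i\kappa(x_i)e^{x\cdot x_i/K^2}.$$
Since $v^je^{-v^2/4}\le(2j/e)^{j/2}$ and $j!\ge(j/e)^j$, its homogeneous part of degree $j$ is bounded on $B$ by $U(2es^2/(jK^2))^{j/2}$. Let $\Pi$ be the sum of the parts of degree less than $10n$. The remainder is at most $2U\tau^{5n}\le\theta/2$.

We claim that $\sup_B|\Pi|\ge U\tau^{3n}$. If $|\beta|\ge4QCS$, then $|\Pi(0)|\ge U/2$. Assume therefore that $U\le5QCS$. Under (b), $|G/\kappa|\ge1\ge U\tau^n$ somewhere in $B$, which suffices.

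Under (a), some moment $\nu_\alpha=\int(x/L)^\alpha\kappa\,dF$ with $|\alpha|\le n$ has modulus at least $6^{-n}C$. The coefficient of $(x/s)^\alpha$ in $\Pi$ is $(sL/K^2)^{|\alpha|}\nu_\alpha/\alpha!$. As $sL/K^2\ge\tau n$ and $\alpha!\le n^{|\alpha|}$, its modulus is at least $(\tau/6)^nC$. The coefficients of a polynomial of degree less than $10n$ are at most $e^{cn}$ times its maximum on the unit ball, by Chebyshev expansion on an inscribed cube. For $c_1$ small, this gives $\sup_B|\Pi|\ge C\tau^{2n}\ge U\tau^{3n}$.

The volume bound now follows from (2) when $c_1<(4d)^{-10}$. Finally, $U\ge2C$ and $\kappa\ge e^{-\tau n/2}\ge\tau^n$ on $B$. ∎

Condition (a) will be checked with polynomials having a peak of width $\ell$.

**Lemma 2.** *Let $\ell,L>0$, let $j$ be the least odd integer with $j\ge L/\ell$, and let $n=(2d+2)j$. There is an even polynomial $q_0\ge0$ of degree less than $n$, depending only on $d,\ell,L$, with the following properties.*

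1. *$q_0(0)=1$, and its coefficients in $x/L$ have absolute sum at most $3^n$.*
2. *If $L\ge\ell$, then $q_0\ge c$ on $\{|x|\le3\ell\}$.*
3. *The bound $q_0(x)\kappa(x)\le c(1+|x|/\ell)^{-2d-2}$ holds for all $x$ if $L\ge K^2/(2\ell)$, and for $|x|\le2\sqrt dN$ if $L\ge N/2$.*

*Proof.* Let $T_j$ be the Chebyshev polynomial, $u=|x|/(10dL)$, and $q_0=(T_j(u)/(ju))^{2d+2}$. The coefficients of $T_j$ have absolute sum at most $3^j$, which gives property 1.

For $u\le1$, we have $|T_j(u)|=|\sin(j\arcsin u)|\le\min(1,ju)$, and $|T_j(u)|\ge2ju/\pi$ when $ju\le1$. This gives property 2, and property 3 for $u\le1$.

It remains to treat $u>1$ when $L\ge K^2/(2\ell)$. If $j=1$, then $q_0=1$ and $K^2\le2\ell^2$, so the bound holds. Otherwise $j\le3L/\ell$, so that
$$\kappa(x)\le e^{-100d^2u^2j/12}\le(2u)^{-n},$$
whereas $|T_j(u)|\le(2u)^j$. ∎

**Definition 3 (Cluster).** Given $J$ and $D$, a point $z$ is a *$k$-cluster* if the unit ball around $z$ contains exactly $J$ examples, all with label $k$, and if, for every $t\ge1$, at most $Dt^d$ other examples lie within distance $t$ of $z$.

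**Lemma 3.** *For every $\zeta>0$ there is $D\ge1$ such that, for every $J$, some $t_0$ satisfies*
$$\limsup_m\ \mathbb E\,\mu_X\{x:p_k(x)>0,\text{ and no $k$-cluster lies within $t_0$ of }Nx\}\le\zeta.$$

*Proof.* By the maximal inequality, we may choose $D$ so that $\mu_X(B(x,t))\le2^{-d-2}Dt^d$ for all $t$, outside a set of $x$ of probability $\zeta/2$. Almost every remaining $x$ with $p_k(x)>0$ has $f(x)>0$ and is a Lebesgue point of all the $fp_l$.

On bounded neighbourhoods of $Nx$, the sample then converges in total variation to a Poisson process with label intensities $f(x)p_l(x)$. For that process, a given lattice point is a $k$-cluster with positive probability. By ergodicity, there is one within distance $t_0$ with probability tending to one as $t_0\to\infty$.

The conditions with $t\le t_0$ are local, and so transfer to the sample. Those with $t>t_0$ hold if every ball $B(Nx,2t)$ contains at most $Dt^d$ examples. The mean is at most $Dt^d/4$. By Chernoff's bound, this event has probability tending to one as $t_0\to\infty$, uniformly in $m$. Integrate over $x$. ∎

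We now fix the scales. Given $\eta\in(0,1)$ and $\ell\ge2$, let $L$ be the largest power of two not exceeding $\min(K^2/\ell,N)$. Take $n$ from Lemma 2, and put
$$\lambda=(c_1\eta^{10})^{1/2},\qquad s=\lambda L.$$
Then $\tau\le\lambda^2\ell L/K^2\le\lambda^2$. The *cells* are the cubes of diameter $s/4$ of a fixed grid which meet $[0,N]^d$.

**Proposition 1.** *Given $\eta,\ell,D$, there is $J$ such that the following holds for every $t_0$, once $\min(K,N)$ is large enough. First,*
$$\Lambda/(2\ell^2)\le n\ln(1/\tau)\le c_\eta\Lambda/\ell.\tag{3}$$
*Second, let a cell lie within $t_0$ of a $k$-cluster $z$, and move the origin to $z-\ell e_1$. Then $B$ contains the $(t_0+2)$-neighbourhood of the cell, and one can take $5QS\le e^{\Lambda/4\ell^2}$. For every $l\ne k$, the function $G=h_k-h_l$ either is at least $1$ at an example of the cluster, or satisfies condition (a).*

*Proof.* We have
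$$\tfrac12\min(K^2/\ell^2,N/\ell)\le n\le c\min(K^2,N)/\ell,\qquad 1\le\frac{\lambda^2/\tau}{\max(1,K^2/(\ell N))}\le c.$$
These give (3); for the lower bound, use $\ln(1+\ell v)\le\ell(1+\ln v)$ for $v\ge1$. The inclusion holds because $s\to\infty$. The bound on $S$ holds because one can take $S=\min(m,J+cDK^d)$, whose logarithm is $o(\Lambda)$.

Suppose $G<1$ at all $J$ examples of the cluster. By (P1), their coefficients are at least $C$. Take $q(x)=(x\cdot e_1/\ell)\,q_0(x)$. This polynomial is odd, so the offset contributes nothing to $\int q\kappa\,dF$. By Lemma 2, the cluster contributes at least $cJC$. The other examples contribute, in modulus, at most
$$cC\sum_i(1+|x_i|/\ell)^{-2d-1}\le cCD\ell^d.$$
A large enough $J$ gives (a). ∎

## 4 Tuning the hyperparameters on the training set

**Theorem 1.** *Consider either machine, with or without offsets. Let $k$ be a category, and let $g(x,y)\in[0,1]$ be measurable and zero when $p_k(x)=0$. Then*
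$$\lim_{\varepsilon\to0}\limsup_{m\to\infty}\ \mathbb E\sup_{\rho(C,\sigma)\le\varepsilon}\big|(\mu_m-\mu)\big(g\,\mathbb 1_{A_k(h)}\big)\big|=0.$$
*The same therefore holds for $|R_m(h)-R(h)|$.*

*Proof.* Choose successively $\zeta$, $D$, $\eta$, $\ell$, $J$ and $t_0$, as in Lemma 3 and Proposition 1. If $\varepsilon$ is small and $m$ is large, then $\rho\le\varepsilon$ forces $\min(K,N)$ to be large and $C\le e^{\Lambda/4\ell^2}$. Both $5QS$ and $5QCS$ are then at most $\tau^{-n}$.

On each cell within $t_0$ of a $k$-cluster, Lemma 1 applies to every $h_k-h_l$. It gives polynomials $\Pi_l$ and thresholds $\theta_l$. On such a cell, define
$$A^-=\bigcap_{l\ne k}\{\Pi_l>\theta_l\},\qquad A^+=\bigcap_{l\ne k}\{\Pi_l>-\theta_l\}.$$
On every other cell, let $A^-$ be empty and $A^+$ be the whole cell. Then $A^-\subset A_k(h)\subset A^+$.

Within the cells of the first kind, $A^+\setminus A^-$ has volume at most $c\eta$ in the original coordinates. Hence
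$$\limsup_m\mathbb E\sup\mu(g\mathbb 1_{A^+\setminus A^-})\le\zeta+\sup_{|E|\le c\eta}\mu_X(E).$$

For fixed $L$, the sets $A^\pm$ belong to a deterministic class. On each of at most $c(N/s)^d$ cells, they are intersections of $Q-1$ positivity sets of polynomials of degree less than $10n$. The VC dimension of this class is at most
$$c(N/s)^dn^d\le cm/(\lambda\ell)^d.$$
There are at most $\log_2N$ values of $L$. By symmetrization and Sauer's lemma, the expected uniform deviation over all these classes has upper limit $O(\sqrt{v\ln(e/v)})$, where $v=\min(1,c(\lambda\ell)^{-d})$.

Take $\zeta$ and $\eta$ small, and then $\ell$ large. For the last assertion, use $g=\mathbb 1_{\{y=k,\ p_k(x)>0\}}$ and sum over $k$. ∎

**Corollary 1.** *Let $\Theta_m$ be sets of hyperparameters with $\sup_{\Theta_m}\rho\to0$, and let $\hat h$ minimize the training error among the corresponding solutions. Then*
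$$\mathbb E\Big[R(\hat h)-\inf_{\Theta_m}R(h)\Big]\to0.$$
*For the WW machine without offsets, $\mathbb ER(\hat h)\to R^*$ as soon as $\Theta_m$ contains a deterministic pair with $C<1/(Qm)$, $\sigma\to0$ and $m\sigma^d\to\infty$.*

*Proof.* The first assertion follows from Theorem 1. For the stated pair, all score differences are less than one in modulus, so every constraint is violated. Hence $c_{ik}=C(Q\mathbb 1_{\{y_i=k\}}-1)$. The machine is then the Gaussian kernel rule, which is consistent [Devroye and Krzyżak, 1989]. ∎

The reduction to the kernel rule for small $C$ is classical. The next result shows that the order of the range in Theorem 1 cannot be improved when $R^*>0$.

**Proposition 2.** *Suppose $f$ is bounded. For every $\zeta>0$ there is $M$ such that, for all $m$,*
$$\mathbb E\sup_{C\ge Me^{M\Lambda}}\frac1m\sum_i\xi(y_i,h(x_i))\le\zeta.$$

*Proof.* Let $\ell<1$, and put $Y=\sum_{i\ne i'}(1+|x_i-x_{i'}|/\ell)^{-2d-2}$. Then $\mathbb EY\le c\|f\|_\infty\ell^dm$.

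Consider the competitor $w_k=\sum_{y_i=k}\varphi(\cdot-x_i)$, $b=0$, where $\varphi$ is chosen as follows.

- If $K\le\ell$, then $\varphi=\kappa$.
- If $\ell<K\le\sqrt N$, then $\varphi=\chi(\cdot/\ell)$. Here $\chi$ is a fixed real Schwartz function with $\chi(0)=1$ and spectrum in the unit ball.
- If $K>\sqrt N$, then $\varphi=q_0\kappa$, with $L=N$ in Lemma 2.

In each case $\varphi(0)=1$ and the total loss is at most $cY$. Also $\|w_k\|^2\le e^{c_\ell(1+\Lambda)}(m+Y)$. This is immediate in the first case, and follows from the first formula of (1) in the second. In the third, the second formula gives
$$\|w_k\|^2\le m^236^n(1+nK^2/N^2)^n,\qquad n\le cN/\ell.$$

The total loss of the solution is therefore at most $cY+Qe^{c_\ell(1+\Lambda)}(m+Y)/C$. Choose $\ell$ small, and then $M$ large. ∎

## 5 Bound on the accuracy of the Crammer–Singer machine

**Theorem 2.** *Consider the CS machine, with or without offsets. Select its hyperparameters by any measurable rule from deterministic sets $\Theta_m$ on which, uniformly, $\rho\to0$, $Cm\sigma^d\to\infty$, and $\sigma$ is bounded. Let $\pi_{k,m}(x)$ be the probability that the selected machine $\hat h$ assigns $x$ to category $k$. Then every weak-∗ limit point $\pi_k$ of $\pi_{k,m}$ in $L^\infty(\mu_X)$ satisfies*
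$$\pi_k\le\frac{p_k}{1-p_k}\qquad\text{almost everywhere on }\{0<p_k<1\}.$$
*In particular, if $p_{(1)}\ge p_{(2)}$ are the two largest posteriors, then*
$$\liminf_m\mathbb ER(\hat h)\ge R^*+\int_{\{p_{(1)}<1/2\}}(p_{(1)}-p_{(2)})\frac{1-2p_{(1)}}{1-p_{(1)}}\,d\mu_X.$$

*Proof.* We use the original coordinates. Let $E\subset\{p_k>0\}$ be measurable. Choose a Schwartz function $\varphi$ with compact spectrum such that $\mu_X|\varphi-\mathbb 1_E|\le\zeta$. As $\sigma$ is bounded, (1) gives $\|\varphi\|^2=O(\sigma^{-d})$. Comparison with $h=0$ gives $\|w_k\|^2\le2Cm$. Hence
$$\frac1{Cm}\Big|\sum_ic_{ik}\varphi(x_i)\Big|=\frac{|\langle w_k,\varphi\rangle|}{Cm}=O\big((Cm\sigma^d)^{-1/2}\big)\to0.$$
Summing (P2) over $x_i\in E$, we obtain
$$\mu_m\{x\in E\cap A_k(\hat h),\ y\ne k\}\le\mu_m\{x\in E,\ y=k\}+\mu_m|\varphi-\mathbb 1_E|+o(1).$$
By Theorem 1, $\int_E(1-p_k)\pi_k\,d\mu_X\le\int_Ep_k\,d\mu_X+\zeta$. Both $E$ and $\zeta$ are arbitrary, which proves the first assertion.

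For the second, missing the Bayes category at $x$ costs at least $p_{(1)}(x)-p_{(2)}(x)$. ∎

Suppose all posteriors are at most $\bar p<1$. The limiting accuracy is then at most $(1-\bar p)^{-1}\int\sum_kp_k^2\,d\mu_X$, and this integral is the limiting accuracy of the nearest neighbour rule. For example, take one category of posterior $0.3$ and $700$ of posterior $0.001$. Bayes' classifier has accuracy $30\%$, while the tuned machine stays below $13\%$ in the limit.

## 6 Two toy problems

In this section, $d=1$, $Q=3$, and the descriptions are uniform on $[0,1]$. After rescaling, $N=m$ and the sample lies in $[0,m]$. Narrow kernels are handled by a direct argument, which also applies to periodized kernels.

**Lemma 4.** *Fix $K_0,C_0\ge1$ and an interval $I\subset[0,1]$ on which $p_k$ is bounded away from zero. There is $a>0$ such that the following holds with probability tending to one. For all $K\le K_0$, $C\le C_0$ and $l\ne k$ with $b_l\le b_k$, we have $h_l<h_k$ on a subset of $mI$ of length at least $am$.*

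*Proof.* Call $x_i$ isolated if
$$\sum_{j\ne i}\exp\big(-D_{ij}(D_{ij}-2)/2K_0^2\big)\le\frac1{12C_0},\qquad D_{ij}=|x_i-x_j|.$$
The fraction of examples lying in $mI$, having label $k$, and having no neighbour within $t$ is at least a constant times $e^{-2t}$, with probability tending to one. The expected fraction for which the terms with $D_{ij}>t$ sum to more than $1/(12C_0)$ is $O(e^{-t^2/4K_0^2})$. Both fractions are concentrated, since they depend, up to an arbitrarily small error, on bounded neighbourhoods. Taking $t$ large, a positive fraction of the examples are isolated, lie in $mI$, and have label $k$.

Let $x_i$ be one of them, and let $G=h_l-h_k$, whose offset is $\beta\le0$. By (P1), either $\gamma_i\le-C$ or $G(x_i)\le-1$. In both cases $\beta+\gamma_i\le-C/(2C_0)$. For $|x-x_i|\le1$, it follows that
$$G(x)\le Ce^{-1/2K^2}\Big(-\frac1{2C_0}+\frac3{12C_0}\Big)<0.$$
Isolated examples are more than $2$ apart, so these intervals are disjoint. ∎

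### 6.1 The Crammer–Singer machine, with all hyperparameters

Let $p=(0.496,\,0.494,\,0.01)$, independently of $x$, and let $G=h_1-h_2$. The next lemma uses the variation diminishing property of the Gaussian kernel [Karlin, 1968]: a finite sum $\sum_i\gamma_i\kappa(\cdot-x_i)$ which is not identically zero has no more real zeros than its coefficients, ordered by position, have sign changes.

**Lemma 5.** *With probability tending to one, the following holds for all solutions without offsets. Let $u$ be a linear combination of at most $0.01m$ translates of $\kappa$. If $G<u$ at $0.4m$ examples or more, then $\{G\le u\}\cap[0,m]$ has length at least $0.003m$.*

*Proof.* The coefficients of $G$ are nonnegative for label 1 and nonpositive for label 2. They have at most $(1-p_1^2-p_2^2+o(1))m\le0.52m$ sign changes. So $G-u$ has at most $0.54m$ zeros.

Consider the pairs formed by an example with $G<u$ and an adjacent gap between consecutive examples. There are at least $0.8m-2$ such pairs. Those whose gap contains a point with $G>u$ give distinct zeros. Hence at least $0.12m$ gaps are contained in $\{G\le u\}$. With probability tending to one, fewer than $0.06m$ gaps are shorter than $0.05$. ∎

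**Theorem 3.** *On this problem, the CS machine without offsets satisfies*
$$\liminf_m\ \mathbb E\inf_{0<C\le\infty,\ \sigma>0}R(h)>R^*.$$

*Proof.* It suffices to show that, with probability at least $1/2$ for large $m$, the set $[0,m]\setminus A_1(h)$ has length at least a fixed multiple of $m$ for all $(C,\sigma)$. We distinguish four cases. Each uses an event which fails with probability at most $1/10$, and fixes the constants used in the next ones.

*Case 1: $\rho\le\varepsilon$.* Since $h_1+h_2+h_3=0$, we have $h_1>0$ on $A_1=A_1(h)$. By (P2), $h_1/C\le Z+Z'$, where
$$Z=\sum_i(2\cdot\mathbb 1_{\{y_i=1\}}-1)\kappa(\cdot-x_i),\qquad Z'=\sum_{x_i\notin A_1}\kappa(\cdot-x_i).$$
Put $K'=\min(K,m)$. On $[0,m]$ we have $\mathbb EZ\le-0.003K'$, and
$$\int_0^mZ'\le3K'\,\#\{i:x_i\notin A_1\}.$$
Group the examples in intervals of length about $T$. With probability at least $0.99$, simultaneously for all $K$,
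$$\int_0^m|Z-\mathbb EZ|\le cm(K'/\sqrt T+T).$$

Take $T$ large, and then $\varepsilon$ small, so that $K'$ is large. If $|A_1\cap[0,m]|\ge m/2$, integration over this set gives $\#\{i:x_i\notin A_1\}\ge10^{-4}m$. Theorem 1 concludes, after decreasing $\varepsilon$.

*Case 2: $C\ge Me^{M\Lambda}$.* By Proposition 2, for $M$ large, the mean loss is at most $0.01$. So $G<0$ at more than $0.4m$ examples. Apply Lemma 5 with $u=0$.

*Case 3: $\rho>\varepsilon$, $C<Me^{M\Lambda}$ and $K>K_0$.* The mean loss is at most one. So at least $0.4m$ examples of label 2 have $G<20$. The function
$$u=40\sum_{0\le j\le m/K}\kappa(\cdot-jK)$$
lies between $20$ and $150$ on $[0,m]$, and Lemma 5 applies to it for large $K_0$. Either $|\{G\le0\}\cap[0,m]|\ge0.001m$ and we are done, or
$$V=\{x\in[0,m]:|G(x)|\le150\}$$
has length at least $0.002m$.

Apply Lemma 3 and Proposition 1 with $k=2$. Choose $\zeta$ so that all but $0.0005m$ of $[0,m]$ is within $t_0$ of a cluster, except with probability $0.05$. Choose $\eta$ so that the exceptional sets of Lemma 1, one per cell, have total length at most $0.0005m$. Choose $\ell$ so that $\tau^{5n}\ge e^{-\varepsilon\Lambda/4}$, using (3). For large $K_0$, we also have $C\ge e^{\varepsilon\Lambda/2}$.

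Suppose a cell is within $t_0$ of a cluster at all of whose examples $G>-1$. Then (a) holds for $-G$. Outside the exceptional set, $|G|\ge C\tau^{5n}>150$ on that cell. Consequently, there is $V'\subset V$ of length at least $0.001m$, each point of which is within $t_0+1$ of an example with $G(x_i)\le-1$.

We must show that $G$ stays negative around these examples. For each cell meeting $V'$, apply Lemma 1(b) on a ball given by Proposition 1, replacing $n$ by $M'n$. By (3) and $C<Me^{M\Lambda}$, its hypothesis holds for a fixed integer $M'$. As $\beta=0$, we get $|G/\kappa-\Pi|\le1/4$ on $B$, and $\deg\Pi$ is at most a constant times the length of the cell.

Let $z_j$ be the complex roots of $\Pi$. Outside a set of length $c\deg\Pi/Y$,
$$|\Pi'(x)/\Pi(x)|\le Y,\qquad \sum_j|x-z_j|^{-2}\le2Y^2.$$
The first bound is the weak type inequality for the Hilbert transform, applied to the sum of the Poisson measures of the roots. The second follows from the maximal inequality for the counting measure of their real parts. Since $|1+v|\le e^{\operatorname{Re}v+|v|^2/2}$, at such $x$ we have
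$$|\Pi(x+w)|\le|\Pi(x)|\,e^{Y|w|+Y^2|w|^2}\qquad(w\in\mathbb C).\tag{4}$$
For a large constant $Y$, this holds on a subset of $V'$ of length at least $0.0005m$.

Take $x$ in that subset, and a corresponding example $x_i$. Then
$$|\Pi(x)|\le151/\kappa(x),\qquad \Pi(x_i)\le-3/(4\kappa(x_i)).$$
The ratio $\kappa(x_i)/\kappa(x)$ is at most $e^{t_0+1}$, because $s\le K^2$. By (4) and Cauchy's estimate, $|\Pi'|$ is at most a constant times $1/\kappa(x_i)$ within distance one of $x_i$. Hence $\Pi<-1/2$, and so $G<0$, on an interval of fixed radius around $x_i$.

Every point of a set of length $0.0005m$ is thus within $t_0+1$ of such an interval. Fubini's theorem concludes this case.

*Case 4: all remaining pairs.* Here $K\le K_0$ and $C\le Me^{MK_0^2}$. Apply Lemma 4 with $l=1$ and $k=2$. ∎

### 6.2 The Weston–Watkins machine with offsets

We now work on the circle $\mathbb R/\mathbb Z$, with kernel $\sum_{j\in\mathbb Z}\kappa_\sigma(x+j,x')$. A solution is then a Gaussian expansion over the periodically extended sample. For a small absolute constant $\delta>0$, let
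$$p=\begin{cases}(0.42,\ \tfrac13+\delta,\ 0.58-\tfrac13-\delta)&\text{on }H_1=[0,\tfrac12),\\[2pt](0.39,\ 0.40,\ 0.21)&\text{on }H_2=[\tfrac12,1).\end{cases}$$
On both halves, the expected loss is minimized at $(1,1,0)$. The deviations from this tie are
$$r_1=h_1-h_3-1,\qquad r_2=h_2-h_3-1.$$
We show that $r_1$ is exponentially smaller than $r_2$, so that the sign of $r_2$ decides the prediction. The upper bound rests on the next lemma.

**Lemma 6.** *Fix $a\in(0,1)$. Let $K$ be large, let $1\le\ell\le\ln^2K$, and let*
$$r=\beta+C\sum_iu_i\kappa(\cdot-x_i)$$
*take values in a Euclidean space, with $|u_i|\le3$ and $|\beta|\le aCK/4$. Suppose $[-t,t]$ contains at most $t^2$ points for all $t\ge K^5$. Suppose also that there are $3$-Lipschitz functions $\Psi_i$ such that, within $[-K^5,K^5]$:*

- *$u_i\cdot r(x_i)\le-\Psi_i(r(x_i))$ for every $i$;*
- *every interval $I$ of length $\ell$ contains at most $2\ell$ points, and $\sum_{x_i\in I}\Psi_i(v)\ge a\ell|v|$ for all $v$.*

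*Then $|r(0)|\le C\exp(-ca^2K^2/\ell^2)$.*

*Proof.* Write $r=\kappa*F$ as in Section 3. The density of the continuous part of $F$ has norm at most $aC/10$. Let $\tilde F$ be the restriction of $F$ to $[-K^5,K^5]$, and let $\tilde r=\kappa*\tilde F$. The total variation of $\tilde F$ is at most $cCK^5$, and $|r-\tilde r|\le Ce^{-K^2}$ on $[-2K^4,2K^4]$.

Put $\vartheta=(1-K^{-4})^{1/2}$ and $W(x)=e^{-x^2/2K^6}$. The kernel
$$W(x)\kappa(\vartheta x-y)=\kappa(x)\kappa(y)e^{\vartheta xy/K^2}$$
is Mehler's kernel, up to a change of scale and positive weights, and is positive definite. Therefore
$$\int W(x)\,\tilde r(\vartheta x)\cdot d\tilde F(x)\ge0.\tag{5}$$

For $|x|\ge K^4$, we have $W(x)\le e^{-K^2/2}$. Cover $[-K^4,K^4]$ by consecutive intervals $I$ of length $\ell$. On each, $|\vartheta x-x|\le2$, and $W$ varies by a factor $1+O(\ell/K^2)$.

Replace all the values of $\tilde r$ involved in $I$ by one of them, say $v_I$. Each replacement costs at most $V_I=\int|\tilde r'|$, the integral being over the $2$-neighbourhood of $I$. By the hypotheses, the contribution of $I$ to (5) is at most
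$$C\ell\,(\sup_IW)\big(-a|v_I|/2+cV_I+ce^{-K^2}C\big).$$
Summing over $I$ gives
$$a\int W|\tilde r|\le c\ell\int_{|x|\le2K^4}W|\tilde r'|+Ce^{-K^2/4}.\tag{6}$$

Let $\chi$ be a fixed real Schwartz function with $\hat\chi=1$ on $[-2,2]$. For $1/K\le\nu\le1/2$, put $\psi(x)=\nu\chi(\nu x)\kappa(x)$. Then $|1-\hat\psi|\le ce^{-K^2\nu^2/2}$ on $[-\nu,\nu]$. Outside this interval, $\hat\kappa(\omega)=\sqrt{2\pi}Ke^{-K^2\omega^2/2}$ is small. Fourier inversion therefore gives
$$\|\tilde r'-\psi'*\tilde r\|_\infty\le cCK^5e^{-K^2\nu^2/2}.$$
Moreover, $\|\psi'\|_1\le c\nu$ and $|\psi'(x)|\le ce^{-x^2/4K^2}$. Also $W(x)\le cW(y)$ when $|x|\le2K^4$ and $|x-y|\le K^2$. Hence
$$\int_{|x|\le2K^4}W|\tilde r'|\le c\nu\int W|\tilde r|+CK^ce^{-K^2\nu^2/2}.$$

Take $\nu=ca/\ell$, with $c$ small enough to absorb the first term into (6). Both weighted integrals are then at most $Ce^{-K^2\nu^2/4}$. Since $|\tilde r(0)|\le\int_0^1(|\tilde r|+|\tilde r'|)$, the lemma follows. ∎

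**Theorem 4.** *There is $\delta>0$ such that, on this problem and for every $M\ge1$, the WW machine with offsets and the periodized Gaussian kernel satisfies*
$$\liminf_m\ \mathbb E\inf_{\sigma\le1,\ C\le Me^{m\sigma}}R(h)>R^*.$$

*Proof.* For $K\le K_0$, apply Lemma 4. Use $H_1$ with $(l,k)=(1,2)$ if $b_1\le b_2$, and $H_2$ with $(l,k)=(2,1)$ otherwise.

Assume now $K_0<K\le m$. We write $o(1)$ for quantities which tend to zero, uniformly in the hyperparameters, as $m\to\infty$ and then $K_0\to\infty$, with $\delta$ and $M$ fixed. Rescaled halves are still denoted $H_1,H_2$.

*Step 1: the offset and the marked examples.* Let $v$ be the projection of $h-(1,1,0)$ on the plane of zero-sum vectors. Then $v=\beta+\sum_ic_i\kappa(\cdot-x_i)$. Let $\Psi(y,\cdot)$ be the directional derivative of $\xi(y,\cdot)$ at $(1,1,0)$. It is $3$-Lipschitz, and monotonicity of the subdifferential gives
$$c_i\cdot v(x_i)\le-C\Psi(y_i,v(x_i)).$$
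A direct computation gives, on both halves,
$$\sum_yp_y\Psi(y,v)=\sum_{k=1,2}\big[(1-2p_k)(r_k)_++(3p_k-1)(r_k)_-\big]\ge3\delta|v|.\tag{7}$$
Over one period, $\sum_ic_i=0$. Hence $\int_0^mv=m\beta$ and $\sum_ic_i\cdot v(x_i)=\sum_k\|w_k\|^2\ge0$. In particular, $\sum_i\Psi(y_i,v(x_i))\le0$.

Partition each half into intervals $I$ of length about $T=\sqrt{K_0}$. Let $n_I$ be the number of examples in $I$, and let $\Delta_I$ be the sum of the absolute deviations of the three label counts from their means. With probability at least $0.99$,
$$\sum_I\Delta_I^2\le cm,\qquad \sum_In_I^2\le cmT.$$
Young's convolution inequality then gives
$$\sum_I\sup_I|v-\beta|^2\le cC^2K^2m/T,\qquad \sum_I(\operatorname{osc}_Iv)^2\le cC^2mT.$$
Comparing the empirical sum of $\Psi$ with (7), we obtain
$$3\delta\int_0^m|v|\le c\sum_I\Big(\Delta_I\sup_I|v|+(n_I+T)\operatorname{osc}_Iv\Big)\le cm\Big(\frac{|\beta|+CK}{\sqrt T}+CT\Big).$$
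Since $m|\beta|\le\int_0^m|v|$, it follows that
$$|\beta|\le\frac1m\int_0^m|v|=o(1)\,CK.\tag{8}$$

Let $\varphi$ be a fixed trigonometric polynomial in $x/m$. As $K\le m$, we can write $\varphi=\kappa*\psi$ with $\|\psi\|_\infty\le c_\varphi/K$. By (8),
$$\sum_ic_{i2}\varphi(x_i)=\int_0^m(v_2-\beta_2)\psi=o(1)\,Cm.$$
Approximating $\mathbb 1_{H_1}$ in $L^1$ by such a $\varphi$, we get $\sum_{x_i\in H_1}c_{i2}\le\delta Cm/4$.

Call an example *marked* if it lies in $H_1$, has label 2, and satisfies $h_2\ge\min(h_1,h_3)+1$. An unmarked example of label 2 in $H_1$ has $c_{i2}=2C$, a marked one has $c_{i2}\ge0$, and the others have $c_{i2}\ge-C$. Moreover,
$$\sum_{x_i\in H_1}(3\cdot\mathbb 1_{\{y_i=2\}}-1)=(3\delta/2+o(1))m.$$
So there are at least $\delta m/2$ marked examples per period.

*Step 2: an upper bound on $r_1$.* Let $K_*$ be the power of two with $K_*\le K<2K_*$. Put $\ell_0=c_\delta\ln K_*$ and $\ell_1=c_2\ln K_*$. Call $x$ *regular* if the following hold.

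- Within distance $K_*^6$ of $x$, every label count in an interval of length $\ell_0$ is within $\delta\ell_0/9$ of its mean.
- In the same region, every label count in an interval of length $\ell_1$ is within $\ell_1/200$ of its mean.
- For all $t\ge K_*^6$, the interval $[x-t,x+t]$ contains at most $4t$ examples.

By Chernoff's bound, for $c_\delta$ large and $c_2$ a large absolute constant, $x$ is regular with probability at least $1-1/K_*$.

Apply Lemma 6 to $v$, with $a=\delta$ and $\ell=\ell_0$, using (7) and (8). Since $C\le Me^K$, we get $|v|<1/4$ within distance $K_*^6/2$ of a regular point.

In that region, the coefficient $(c_{i1}-c_{i3})/C$ of $r_1$ is determined as follows.

- For label 1, it is $1$ if $r_1>0$, and $3$ if $r_1<0$.
- For label 2, it lies in $[-1,0]$.
- For label 3, it is $-3$.

So the first hypothesis of Lemma 6 holds for $r_1$, with the respective functions $-r_++3r_-$, $-r_-$ and $3r$. Their mean is
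$$(3p_3-p_1)r_++(3p_1-p_2-3p_3)r_-\ge0.14|r|.$$
A second application of Lemma 6, with $a=0.1$ and $\ell=\ell_1$, gives
$$|r_1|\le C\exp(-c_3K^2/\ln^2K)\tag{9}$$
within distance $K^3$ of a regular point. The constant $c_3$ does not depend on $\delta$.

*Step 3: a lower bound on $v_2=(2r_2-r_1)/3$.* Use Lemma 2 with
$$\ell=c_4\delta^{-1}\ln K_*,\qquad L=2K_*^2/\ell.$$
Call $z$ a *source* if
$$\sum_{|x_i-z|\le\ell/\delta}q_0(x_i-z)\big(3\cdot\mathbb 1_{\{y_i=2\}}-1+\delta\big)\le0.$$

Condition on the descriptions. Suppose the interval of summation lies in $H_1$, contains at most $5\ell/\delta$ examples, and has $\sum_iq_0(x_i-z)\ge c\ell$. The last two properties hold near a regular point when $\delta$ is small.

Change $p_2$ to $1/3-\delta$ on this interval, increasing $p_3$ accordingly. By Chebyshev's inequality, $z$ is then a source with probability at least $1/2$. This change has relative entropy at most $c\delta\ell=cc_4\ln K_*$. For a small absolute constant $c_4$, the original probability is therefore at least $K_*^{-1/2}$.

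Call $x\in H_1$ *good* if it is regular and within $K_*$ of a source. At least $K_*^{3/4}$ disjoint intervals of summation are available, and their labels are conditionally independent. Hence $x$ is good with probability at least $1-2/K_*$. Sum over the powers of two and apply Markov's inequality. With probability at least $0.99$, for every $K>K_0$, the points of $H_1$ which are not good have length $o(1)m$ per period.

Place the origin at a source near a good point, and write $v_2=\kappa*F$. Where $|v|<1/4$, we have $c_{i2}\le C(3\cdot\mathbb 1_{\{y_i=2\}}-1)$. The examples within $\ell/\delta$ thus contribute at most $-c\delta C\ell$ to $\int q_0\kappa\,dF$; here $\kappa=1-o(1)$. The other examples contribute at most $c\delta^3C\ell$, by Lemma 2. The offset contributes $o(1)C\ell$, by (8). For $\delta$ small and $K_0$ large,
$$\int q_0\kappa\,dF\le-C.$$

Apply Lemma 1(a), with $\eta=\delta/40$, $\lambda^2=c_1\eta^{10}$ and $s=\lambda L$. We have $S\le cK$, $n\le24K^2/\ell^2$ and $\lambda^2/24\le\tau\le\lambda^2$. Hence
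$$\kappa\theta/2\ge C\tau^{5n}\ge C\exp\big(-c\,\delta^2\ln(1/\delta)\,K^2/\ln^2K\big)\quad\text{on }B.$$
Fix $\delta$ so small that $c\,\delta^2\ln(1/\delta)<c_3$. Then (9) gives $|r_1|<\kappa\theta/2$ on $B$.

*Step 4: counting the errors.* Tile the line with intervals of length $s/2$. Since $K=o(s)$, each tile containing a good point lies in a ball $B$ from Step 3. On such a tile, two facts hold.

- A marked example has $r_2\ge0$, since $|v|<1/4$. Hence $v_2\ge-|r_1|/3$, and so $\Pi>-\theta$ there.
- Where $\Pi>\theta$, we have $v_2>|r_1|$. Hence $r_2>r_1$, that is, $h_2>h_1$.

Let $E$ be the subset of the periodized $H_1$ consisting of the sets $\{\Pi>-\theta\}$ on these tiles, together with the whole of the other tiles. It contains every marked example. Its average number of components per unit length is at most $c(n/s+1/m)=o(1)$.

Count the examples in $E$ using the intervals of Step 1, now with $T$ a large fixed number; the same bound on $\sum_I\Delta_I^2$ holds with probability at least $0.99$. Per unit length, the count is at most the density of $E$ plus $c/\sqrt T+T\,o(1)$. Taking $T$ and then $K_0$ large, $E$ has density at least $\delta/3$.

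The tiles without good points account for density $o(1)$ in $H_1$. The sets $\{|\Pi|\le\theta\}$ account for at most $4\eta=\delta/10$. Hence $h_2>h_1$ on a subset of $H_1$ of length at least $\delta m/5$ per period. The Bayes category on $H_1$ is 1, and $p_1-p_2\ge0.08$ there.

All the events used hold together with probability at least $1/2$ for large $m$, which proves the theorem. ∎

## 7 Conclusions and future work

For compactly supported densities, the hyperparameters of a Gaussian M-SVM can be selected on the training set throughout the range $\rho\to0$, with no assumption on the margins. The outcome depends on the machine. Without offsets, the WW machine reaches the Bayes risk, whereas the CS machine can remain away from it for every value of $C$ and $\sigma$. Offsets can make the WW machine fail as well.

Three limitations remain. Theorem 1 is asymptotic, with a rate which depends on the distribution, so it does not supply a computable guaranteed risk. The interpolating regime in Theorem 3 is treated by counting zeros, which is specific to one dimension. Theorem 4 uses a periodized kernel and the range $\sigma\le1$, $C=O(e^{m\sigma})$. We do not know whether these last restrictions can be removed.
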